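# Learning Sparse Polynomials of High Degree from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner can reuse the structure of earlier targets only if it can learn those targets in the first place. For sparse real polynomials, the known guarantees from random examples are exponential in the degree. We remove the dependence on total degree. We give an algorithm that exactly learns any $t$-sparse polynomial in $N$ variables, with $B$-bit integer coefficients and degree at most $k$ in each variable, in time $\exp(\mathrm{poly}(k,\log(NtB)))$. This is quasi-polynomial for multilinear polynomials, and for any polylogarithmic $k$, even when the total degree is $\Omega(N)$. The examples are noiseless and come from an unknown product distribution satisfying a mild regularity condition, which holds for the Gaussian and uniform distributions. The main ingredient is an isolation theorem for bounded integer vectors, in which a perturbation of polylogarithmic norm produces a winner whose lead over every competitor is proportional to their distance. As a consequence, we obtain feature-efficient lifelong learning of high-degree polynomials from unknown distributions.

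## 1 Introduction

Sparse polynomials describe targets that are governed by a few interactions, each of which may involve many features. Balcan, Blum and Nagarajan [3] study streams of such targets built from shared metafeatures, with the aim of evaluating few features over the learner's lifetime. Their results leave a large gap between one monomial and a sum of monomials. A monomial of degree $d$ can be learned from an unknown product distribution in time polynomial in $d$. For sums they use the algorithm of Andoni, Panigrahy, Valiant and Zhang [2], which needs to know the distribution and has cost exponential in $d$.

This cost is natural for a method based on correlations, because the moments of a high-degree monomial are determined by exponentially rare inputs. For one monomial, taking logarithms turns the problem into linear regression. For a sum, the logarithm of the label is roughly a maximum of $t$ unknown affine functions. The learner is not told which one attains the maximum, and terms of comparable size can cancel.

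In Section 3 we show that the exponential dependence on $d$ can be avoided (Theorem 5). We identify a set of *deep* inputs, of inverse quasi-polynomial probability, near which the target is controlled by one monomial and its close neighbors. Although the learner cannot query near a chosen input, it can estimate averages over the neighborhood of a random input. At a deep input these averages reveal a term of the target. We verify that term, subtract it, and repeat.

In Section 4 we prove the isolation theorem that makes deep inputs exist (Theorem 9). In Section 5 we return to lifelong learning with $K$ metafeatures (Theorem 10). Table 1 compares the single-task guarantees.

| Target | Product distribution | Time |
|---|---|---|
| One monomial [3] | unknown, on $[1,2]^N$ | $\mathrm{poly}(N,d)$ |
| $t$ monomials [2] | known | $\mathrm{poly}(N,t)$ times $2^{O(d)}$ (uniform) or $d^{O(d)}$ (Gaussian) |
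| $t$ monomials, individual degree $k$ (this paper) | unknown, regular | $\exp(\mathrm{poly}(k,\log Nt))$ |

*Table 1: Learning from random examples. Precision and distribution parameters are suppressed.*

### 1.1 Related Work

When the learner chooses its inputs, sparse interpolation takes polynomial time [6, 11]. For random inputs the closest result is [2]. That algorithm tolerates additive noise and is much faster than ours when $d$ is small. We know of no earlier subexponential bound for the case where $d$ and $t$ are both polynomial in $N$, even for multilinear targets. Logarithms are used to learn single monomials in [1, 3]. On the Boolean cube, [12] achieves time $\mathrm{poly}(N,2^t)$ for generic coefficients. Without assumptions on the distribution, polynomial time is ruled out already for small juntas under subexponential LWE [15]. Other work on lifelong learning of representations includes [4, 8].

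Our local averages are computed by the low-degree method [13], in its product-space form [7]. The halving argument in Lemma 11 is the partial identification idea of Wigderson and Yehudayoff [16]. Theorem 9 is related to isolation lemmas [11, 14] and winner-gap bounds [5], which lose polynomial factors that we cannot afford. It is also related to Nazarov's bound on the Gaussian surface area of a polytope (see [10]), but it concerns a whole partition into polytopes. Learning maxima of linear functions with real slopes is studied in [9], with running time exponential in their number.

## 2 Preliminaries

Write $x^\beta=\prod_i x_i^{\beta_i}$ and $z_i=z_i(x)=\ln|x_i|$. For vectors, $|\cdot|$ is the Euclidean norm. For a polynomial $g=\sum_\beta g_\beta x^\beta$, let $M_g(x)=\max_\beta|g_\beta x^\beta|$.

**Definition 1.** Let $L\ge1$. A distribution of $x\in\mathbb R$ is *$L$-regular* if $z=\ln|x|$ has a density $\rho\le L$ such that $\Pr[|z|\ge s]\le Le^{-s/L}$ for all $s\ge0$, and $\rho(v)\ge\min(\rho(u),\rho(w))/L$ whenever $u<v<w$.

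The last condition says that $\rho$ is unimodal up to a factor $L$. The standard Gaussian, the uniform distribution on $[-1,1]$, and every density on $[1,2]$ that is bounded above and below by positive constants are $O(1)$-regular.

**Problem Setup 1.** The learner is given $N,t,k,B,L\ge 1$ and independent examples $(x,f(x))$, where:

1. $f=\sum_{\beta\in A}c_\beta x^\beta$, with $A\subseteq\{0,\dots,k\}^N$, $|A|\le t$, and nonzero integer coefficients $|c_\beta|\le2^B$.
2. $x$ is drawn from an unknown product $\mu=\mu_1\times\dots\times\mu_N$ of $L$-regular distributions.

Labels are exact. Real arithmetic, including logarithms, exponentials and rounding, has unit cost.

**Parameters.** For failure probability $\delta$ and a sufficiently large absolute constant $C_0$, let

$$\Lambda=\lceil C_0(k^2+L^2)\ln(2NtBL/\delta)\rceil,\qquad \ell=\lceil\log_2 2t\rceil,\qquad H=\Lambda^{32},\qquad \Gamma=H^3 .$$

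We freely use that $\Lambda$ is large, that $N,t,B,1/\delta\le e^{\Lambda/100}$, that $k,L\le\sqrt\Lambda/100$, and that $k\ell\le\Lambda/100$.

We discard every example having some $z_i\notin[-\Lambda,\Lambda)$. An example survives with probability at least $1/2$. From now on $\mu$ denotes the resulting product distribution. Under it, each $z_i$ has density at most $2L$, and hence variance at least $1/(48L^2)\ge1/\Lambda$.

A *subcube of order $j$* is a subset $C\subseteq\{0,\dots,k\}^N$ obtained by fixing $j$ coordinates. For a real function $w$ on $\{0,\dots,k\}^N$, let $w(C)=\sum_{\beta\in C}w_\beta$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Cancellation is rare).** *Let $g\neq0$ have at most $2t$ terms and individual degree at most $k$. Let $x$ have independent coordinates, with each $z_i$ of density at most $3L$. For $s\ge\Lambda^2$,*
$$\Pr\big[|g(x)|<e^{-\Lambda s}M_g(x)\big]\le e^{-s}.$$

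**Lemma 2 (Sparse recovery).** *Let $w$ have at most $t$ nonzero entries, with $\|w\|_\infty\le W$. Suppose we know $w(C)$ within $\epsilon\le W$ for all subcubes of order at most $2\ell$. Then in time $e^{O(\Lambda^2)}(1+\ln(W/\epsilon))$ we can find $\hat w$, supported within the support of $w$, with $\|\hat w-w\|_\infty\le e^{\Lambda^3}\epsilon$.*

**Local distributions.** We partition the range of each feature in several ways.

- A *bin* specifies the sign of $x_i$ and $\lfloor z_i/\xi\rfloor$, where $\xi=e^{-10\Lambda}$.
- A *level* specifies $\lfloor kz_i\rfloor$.
- A *window* is a union of three consecutive levels. The windows form three partitions, so each value lies in three windows.

Fix a base point $a$ and a rate $\eta\in[\Gamma^{-13},1/2]$. The product distribution $\nu_a$ draws coordinate $i$ as follows. With probability $1-\eta$, it samples $\mu_i$ conditioned on the bin of $a_i$. Otherwise, it samples $\mu_i$ conditioned on a uniformly chosen window containing $a_i$. In particular, $|z_i(x)-z_i(a)|\le3/k$ always. The next two lemmas are proved in Appendix B.

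**Lemma 3.** *(a) $\mathrm{Var}_{\nu_a}(z_i)\ge\eta\Lambda^{-4}$.*

*(b) Suppose the level of $a_i$ has $\mu_i$-mass at least $e^{-\Lambda}$, and let $0\le j_0\le k$. Then the Gram matrix under $\nu_a$ of the functions $(x_i/a_i)^{j-j_0}$, $0\le j\le k$, has all eigenvalues at least $e^{-\Lambda^2}$.*

**Lemma 4 (Local averages).** *Let $\zeta=e^{-\Gamma^6}$. Let $\phi(x)$ be computable from the example $(x,f(x))$, with $\|\phi\|_{L^2(\mu)}\le1/\zeta$, and let $a\sim\mu$ be independent of $\phi$. Using $\exp(\Gamma^{20})$ fresh examples, evaluations of $\phi$, and operations, we can estimate $\mathbb E_{\nu_a}\phi$ within $\zeta$, except with probability $\zeta$ over $a$ and the examples.*

## 3 Polynomials

A straightforward approach solves a linear system over all monomials of degree at most $d$, and there can be $(k+1)^N$ of these. We prove the following bound.

**Theorem 5.** *In Problem Setup 1, $f$ can be recovered exactly, with probability at least $1-\delta$, using time and examples*
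$$\exp\big((kL\log(NtB/\delta))^{O(1)}\big).$$

The learner works in rounds. Each round finds a true monomial with an approximate coefficient and subtracts it from all later labels. Within a round, $f$ denotes the current nonzero residual. All expectations under $\nu_a$ are estimated by Lemma 4, and $n=\lceil e^H\rceil$.

**Algorithm 1: Finding one term**

1. Set $\eta=\Lambda^{-15}$. For each of $n$ random base points $a$, compute
$$\sigma_i=\mathrm{Cov}_{\nu_a}(\ln|f|,z_i)\,/\,\mathrm{Var}_{\nu_a}(z_i),\qquad i=1,\dots,N.$$
Round $\sigma$ to $\{0,\dots,k\}^N$. Add to a list $\mathcal L$ every vector in $\{0,\dots,k\}^N$ that differs from the result in at most $\Lambda^{84}$ coordinates.
2. Set $\eta=\Gamma^{-13}$. For each $\alpha\in\mathcal L$, each $b\in\{0,\dots,B\}$, and each of $n$ fresh base points $a$, run Algorithm 2 to obtain a candidate polynomial $p$.
3. Draw $n$ fresh examples. Find a candidate $p$ and an example $x$ with
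$$|f(x)-p(x)|\le e^{-\Lambda\Gamma}M_p(x)/8.\tag{1}$$
Output the term of $p$ that is largest in magnitude at $x$, with its coefficient rounded to the nearest integer.

**Algorithm 2: Fitting the terms near $\alpha$** (all expectations are under $\nu_a$)

1. Let $G=f/(2^bx^\alpha)$. Let $\bar G$ be $G$ clipped to $[-Y,Y]$, where $Y=e^{\Gamma^5}$.
2. For each $i$ and $0\le j\le k$, find the linear combination $\chi_{ij}$ of the functions $x_i^{j'-\alpha_i}$, $0\le j'\le k$, that satisfies
$$\mathbb E[\chi_{ij}\,x_i^{j'-\alpha_i}]=\mathbf 1[j=j']\;\mathbb E[x_i^{j-\alpha_i}]\quad\text{for all }j'.$$
3. For each subcube $C$ of order at most $2\ell$, estimate $\mathbb E[\bar G\chi_C]$. Here $\chi_C$ is the product of $\chi_{ij}$ over the constraints $\beta_i=j$ that define $C$.
4. Apply Lemma 2 to these estimates, with $\epsilon=e^{-\Gamma^4}$ and $W=e^{2H}$, to obtain $\hat w$.
5. Return $p=\sum_{|\beta-\alpha|\le\Gamma}2^b\hat w_\beta\,x^\beta\big/\prod_i\mathbb E[x_i^{\beta_i-\alpha_i}]$.

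We discard a run of Algorithm 2 if a division is undefined, if the time bound of Lemma 2 is exceeded, or if $p$ is zero or has more than $t$ terms.

The functions passed to Lemma 4 are $z_i$, $z_i^2$, $\ln|f|$, $z_i\ln|f|$, the powers $x_i^j$ with $|j|\le2k$, and the products of $\bar G$ with a Laurent monomial in at most $2\ell$ variables and exponents in $[-k,k]$. None of them depends on the base point at which it is averaged. Each has $L^2$ norm at most $1/\zeta$. For $\ln|f|$ this follows from Lemma 1, $|f|\le tM_f$, and $|\ln M_f|\le B+kN\Lambda$.

*Proof (of Theorem 5).* We have $|\mathcal L|\le ne^{\Lambda^{85}}$. So a round tests at most $e^{\Gamma/2}$ pairs $(p,x)$ and uses Lemma 4 at most $e^\Gamma$ times. Except with probability $e^\Gamma\zeta$, all the estimates are accurate.

We first show that some pair passes (1). Lemma 6 below provides an exponent $\alpha\in A$ and a set of deep points. By Lemma 7, one base point in Step 1 puts $\alpha$ in $\mathcal L$ with probability at least $e^{-\Lambda^{30}}$. By Lemma 8, it then suffices that one base point in Step 2 and one example in Step 3 be deep. Each draw is deep with probability at least $e^{-\Lambda^{30}}$. With $n$ draws per step, all three steps succeed except with probability $3e^{-\Lambda}$.

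Next we show that every pair that passes yields progress. The examples in Step 3 are independent of the candidates. Apply Lemma 1 to $f-p$ with $s=\Gamma$. Except with total probability $e^{-\Gamma/2}$, every pair satisfying (1) has $M_{f-p}(x)\le M_p(x)/8$. If $p_\beta x^\beta$ is the largest term of $p$ at $x$, this gives $|c_\beta-p_\beta|\le|p_\beta|/8$. Hence $c_\beta\ne0$ and $|c_\beta-p_\beta|\le|c_\beta|/7$. Since $c_\beta$ is an integer, rounding $p_\beta$ at most doubles this error.

Subtracting the output therefore creates no new monomial and at least halves the magnitude of one integer coefficient. After at most $t(B+1)$ rounds the residual is zero. We detect this from one fresh example, since a nonzero polynomial vanishes with probability zero. Each round fails with probability at most $4e^{-\Lambda}$, so the total failure probability is below $\delta$. The total cost is $\exp(\Lambda^{O(1)})$. ∎

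### 3.1 Deep points

Given $\alpha\in A$, let
$$r_\beta(x)=\ln\left|\frac{c_\beta x^\beta}{c_\alpha x^\alpha}\right|.$$
Let $\kappa_i(a)$ be the expected change in $z_i$ when $a_i$ is resampled within a uniformly chosen window containing it. This depends only on $a_i$, satisfies $|\kappa_i|\le3$, and has mean zero under $\mu$.

We call $a$ *deep* (for $\alpha$) if:

- **(D1)** $r_\beta(a)\le H-3\Lambda^2|\beta-\alpha|$ for all $\beta\in A$;
- **(D2)** $\langle\beta-\alpha,\kappa(a)\rangle\le\Lambda^{15}|\beta-\alpha|$ for all $\beta\in A$;
- **(D3)** the level of every $a_i$ has mass at least $e^{-\Lambda}$.

The mean of $z_i$ under $\nu_a$ is within $\xi$ of $z_i(a)+\eta\kappa_i(a)$. So for deep $a$ and $\eta\le\Lambda^{-15}$,
$$\mathbb E_{\nu_a}r_\beta\le H+1-2\Lambda^2|\beta-\alpha|.\tag{2}$$
We will also use Hoeffding's inequality. Under any product distribution with all $|z_i|\le\Lambda$, and for $\beta\neq\alpha$,
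$$\Pr[r_\beta-\mathbb Er_\beta\ge s]\le\exp\big(-s^2/(2\Lambda^2|\beta-\alpha|^2)\big).\tag{3}$$

**Lemma 6.** *There are $\alpha\in A$ and a product distribution $\mu'$ with $d\mu'_i/d\mu_i\le3/2$ such that $a\sim\mu'$ is deep with probability at least $0.9$. Moreover, every event of $\mu'$-probability at least $1/2$ has $\mu$-probability at least $e^{-\Lambda^{30}}$.*

*Proof.* Let $\bar z=\mathbb E_\mu z$ and $b_\beta=\ln|c_\beta|+\langle\beta,\bar z\rangle$. Theorem 9 with $\tau=4\Lambda^2$ gives $\alpha\in A$ and $|\theta|\le\Lambda^{14}$ such that
$$b_\beta-b_\alpha+\langle\beta-\alpha,\theta\rangle\le-4\Lambda^2|\beta-\alpha|\quad\text{for all }\beta\in A.$$
Obtain $\theta'$ from $\theta$ by zeroing the entries of magnitude above $\Lambda^{-3}$. Then $k\|\theta-\theta'\|_1\le k\Lambda^3|\theta|^2\le H$. Define
$$\frac{d\mu_i'}{d\mu_i}=1+\theta_i'\,\frac{z_i-\bar z_i}{\mathrm{Var}_\mu(z_i)}\in[1/2,3/2].$$
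This shifts the mean of $z$ by exactly $\theta'$, so $\mathbb E_{\mu'}r_\beta\le H-4\Lambda^2|\beta-\alpha|$. By (3), condition (D1) fails with probability at most $te^{-\Lambda^2/2}$.

Next, $|\mathbb E_{\mu'}\kappa_i|\le3\sqrt\Lambda\,|\theta_i|$. So the left side of (D2) has mean at most $3\Lambda^{14.5}|\beta-\alpha|$. By Hoeffding's inequality, (D2) fails with probability at most $te^{-\Lambda}$. There are $2k\Lambda$ levels, so (D3) fails with probability at most $3Nk\Lambda e^{-\Lambda}$.

Finally, $\mathbb E_\mu(d\mu'/d\mu)^2\le\prod_i(1+\Lambda\theta_i^2)\le e^{\Lambda^{29}}$. Cauchy–Schwarz gives $\mu(E)\ge\mu'(E)^2e^{-\Lambda^{29}}$ for every event $E$. ∎

Fix this $\alpha$ for the rest of the section. The distribution $\mu'$ is used only in the analysis.

### 3.2 Finding the exponent

**Lemma 7.** *For a set of base points of $\mu$-probability at least $e^{-\Lambda^{30}}$, Step 1 of Algorithm 1 adds $\alpha$ to $\mathcal L$, provided its estimates are accurate.*

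*Proof.* Write $\ln|f|=\ln|c_\alpha|+\langle\alpha,z\rangle+\Xi$. We bound the positive and negative parts of $\Xi$.

First, $\Xi\le\ln t+\max_\beta r_\beta$. For deep $a$, integrating (3) and using (2) gives
$$\mathbb E_{\nu_a}(r_\beta-H-1)_+^2\le2\Lambda^2|\beta-\alpha|^2e^{-2\Lambda^2}\le1/t .$$
Hence $\mathbb E_{\nu_a}\Xi_+^2\le(\ln t+H+2)^2\le4H^2$.

Second, $\Xi\ge\ln(|f|/M_f)$. Draw $a\sim\mu'$ and then $x\sim\nu_a$. The coordinates of $x$ are independent. Their densities with respect to $\mu_i$ are averages of $d\mu_i'/d\mu_i$, and so are at most $3/2$. Lemma 1 gives $\mathbb E\,\Xi_-^2\le2\Lambda^6$. By Markov's inequality, with $\mu'$-probability at least $0.8$, the point $a$ is deep and $\mathbb E_{\nu_a}\Xi^2\le5H^2$. By Lemma 6, this event has the required $\mu$-probability.

Fix such an $a$. The centered variables $z_i$ are orthogonal under $\nu_a$. Therefore $\sigma_i-\alpha_i=\mathrm{Cov}(\Xi,z_i)/\mathrm{Var}(z_i)$, and Bessel's inequality gives
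$$\sum_i(\sigma_i-\alpha_i)^2\,\mathrm{Var}_{\nu_a}(z_i)\le5H^2 .$$
Each variance is at least $\Lambda^{-19}$ by Lemma 3(a). So at most $80\Lambda^{83}\le\Lambda^{84}$ coordinates have $|\sigma_i-\alpha_i|>1/4$. Estimation errors of size $\zeta$ change each $\sigma_i$ by less than $1/4$, so all other coordinates are rounded correctly. ∎

### 3.3 Fitting the nearby terms

**Lemma 8.** *Let $2^b\le|c_\alpha|<2^{b+1}$ and let $a$ be deep. If its estimates are accurate, Algorithm 2 returns a polynomial $p$ that satisfies (1) at every deep $x$.*

*Proof.* All expectations are under $\nu_a$, with $\eta=\Gamma^{-13}$. The terms of $G$ are $G_\beta=2^{-b}c_\beta x^{\beta-\alpha}$, and $|G_\beta|\le2e^{r_\beta}$. Call $\beta\in A$ *near* if $|\beta-\alpha|\le\Gamma^6$ and *far* otherwise. Split $G=G_{\rm near}+G_{\rm far}$ accordingly.

Let $u_i=x_i/a_i$. For $|j|\le k$, the definition of $\nu_a$ gives
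$$|u_i^j|\le e^3,\qquad \tfrac12\le\mathbb Eu_i^j\le2,\qquad \mathbb Eu_i^{2j}\le e^{2k\xi}(1+\eta e^6).\tag{4}$$

*Near terms.* A near term involves at most $\Gamma^{12}$ variables, and $|G_\beta(a)|\le2e^H$ by (D1). By (4), $\mathbb EG_\beta^2\le8e^{2H}$. Hence $\mathbb EG_{\rm near}^2\le e^{4H}$.

*Far terms.* Let $D=|\beta-\alpha|>\Gamma^6$. By (2), $\mathbb Er_\beta\le-(\Lambda^2+1)D$. The variable $r_\beta-\mathbb Er_\beta$ is a sum of independent terms of magnitude at most $6$. Its variance is at most $(\xi^2+9\eta)D^2\le10\eta D^2$. Bernstein's inequality gives
$$\Pr[r_\beta\ge-D]\le\exp\Big(-\frac{\Lambda^4D^2}{20\eta D^2+4\Lambda^2D}\Big)\le e^{-\Gamma^6}.$$

Clipping is $1$-Lipschitz, so
$$\mathbb E|\bar G-G_{\rm near}|\le\mathbb E\min(|G_{\rm far}|,2Y)+\frac{\mathbb EG_{\rm near}^2}{Y}\le2t(1+Y)e^{-\Gamma^6}+\frac{e^{4H}}{Y}\le e^{-\Gamma^5/2}.\tag{5}$$

*Subcube sums.* Let $w_\beta=\mathbb EG_\beta$ for near $\beta$, and $w_\beta=0$ otherwise. Then $\|w\|_\infty\le e^{2H}$. By (D3), Lemma 3(b) and (4), the functions $\chi_{ij}$ exist and are bounded by $e^{2\Lambda^2}$ on the support of $\nu_a$. Thus $|\chi_C|\le e^{\Lambda^3}$. Independence and the definition of $\chi_{ij}$ give
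$$\mathbb E[G_{\rm near}\,\chi_C]=w(C).$$

Errors in the local averages are amplified by at most $e^{2\Gamma^5}$ in the computation of $\mathbb E[\bar G\chi_C]$. Indeed, the computation rescales by powers of the $a_i$ and inverts matrices with eigenvalues at least $e^{-\Lambda^2}$. It then sums at most $(k+1)^{2\ell}$ products, each consisting of at most $2\ell$ coefficients of size $e^{O(\Lambda^2)}$ and one average of size at most $Ye^{\Lambda^2}$.

Together with (5), this shows that Step 3 obtains every $w(C)$ within $e^{-\Gamma^4}$. By Lemma 2, $\hat w$ is supported in $A$ and $\|\hat w-w\|_\infty\le e^{-\Gamma^3}$.

*Coefficients.* If $|\beta-\alpha|\le\Gamma$, then $\|\beta-\alpha\|_1\le\Gamma^2$. By (4), the denominator in Step 5 has magnitude at least $e^{-2\Lambda\Gamma^2}$, and it is estimated with relative error below $e^{-\Gamma^5}$. So $|p_\beta-c_\beta|\le2|c_\alpha|e^{2\Lambda\Gamma^2-\Gamma^3}$. Also $|x^{\beta-\alpha}|\le e^{\Lambda\Gamma^2}$ for every retained $x$.

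At a deep $x$, (D1) bounds the terms omitted from $p$. Hence
$$\frac{|f(x)-p(x)|}{|c_\alpha x^\alpha|}\le2te^{3\Lambda\Gamma^2-\Gamma^3}+te^{H-3\Lambda^2\Gamma}\le e^{-\Lambda^2\Gamma}.$$
Since $M_p(x)\ge|p_\alpha x^\alpha|\ge|c_\alpha x^\alpha|/2$, inequality (1) follows. ∎

## 4 Isolating a Monomial

Shifting the mean of $z$ by $\theta$ costs a factor exponential in $|\theta|^2$. We therefore need a shift of polylogarithmic norm. The lead it creates must also grow with $|\beta-\alpha|$, because the fluctuations of $r_\beta$ do.

**Theorem 9.** *Let $A\subseteq\{0,\dots,k\}^N$ with $1\le|A|\le t$, let $(b_\beta)_{\beta\in A}$ be arbitrary reals, and let $\tau>0$. There are $\alpha\in A$ and $\theta\in\mathbb R^N$ with $|\theta|\le\tau\Lambda^{11}$ such that*
$$b_\alpha+\langle\alpha,\theta\rangle\ \ge\ b_\beta+\langle\beta,\theta\rangle+\tau|\alpha-\beta|\quad\text{for all }\beta\in A.$$

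The idea is to show that a Gaussian perturbation rarely produces a near-tie. Ties are rare along any one direction, since the exponents are bounded. A union bound over all $t^2$ directions would be too costly. We show instead that few directions matter at a typical point, and that they can be selected in a way that varies slowly with the point.

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. If a set $Q$ has centroid $m$ under $\gamma$, then Jensen's inequality gives
$$|m|^2\le2\ln\frac1{\gamma(Q)},\qquad \gamma(Q+v)\ge\gamma(Q)\,e^{-\langle v,m\rangle-|v|^2/2}.\tag{6}$$

Let $F(g)=\max_\beta(b_\beta+\langle\beta,g\rangle)$, and define the *deficit* $D_\beta(g)=F(g)-b_\beta-\langle\beta,g\rangle$. For a pair $e=\{\beta,\beta'\}$ of distinct elements, let $D_e=D_\beta+D_{\beta'}$, and let $n_e$ be a unit vector parallel to $\beta-\beta'$. The *scale* of $e$ is the power of two $r$ with $r\le|\beta-\beta'|<2r$. There are at most $\Lambda$ scales. By integrality $\|n_e\|_1\le2r$, and therefore
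$$|\langle\beta_1-\beta_2,n_e\rangle|\le2kr\quad\text{for all }\beta_1,\beta_2\in A.\tag{7}$$

Two pairs of the same scale are *aligned* if $|\langle n_e,n_{e'}\rangle|>1/(2\Lambda)$. Let $s=\Lambda^{-10}$. A pair of scale $r$ is *tied* at $g$ if $D_e(g)\le sr$, and *active* at $g$ if $D_e(g)\le r/\Lambda^3$. We will show that with probability at least $1/2$, no pair is tied.

**Step 1: There are few active directions.** Let $\epsilon=\Lambda^{-2}$ and $K_\alpha=\{g:D_\alpha(g)=0\}$. Up to null sets, the convex cells $K_\alpha$ partition $\mathbb R^N$, and so do their dilates $Q_\alpha=(1-\epsilon)K_\alpha$.

Call $\alpha$ *heavy* if $\gamma(Q_\alpha)\ge e^{-\Lambda}$. For heavy $\alpha$, let $m_\alpha$ be the centroid of $Q_\alpha$, and let $y_\alpha=m_\alpha/(1-\epsilon)\in K_\alpha$. Define
$$K'_\alpha=Q_\alpha+\epsilon y_\alpha\subseteq K_\alpha .$$
By (6), $\gamma(K'_\alpha)\ge(1-3/\Lambda)\gamma(Q_\alpha)$. Call $g$ *good* if it lies in $K'_\alpha$ for a heavy $\alpha$, and $|\langle n_e,g\rangle|\le\Lambda$ for all pairs $e$. The good points have measure at least $0.9$.

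We claim that at a good point $g\in K'_\alpha$, there cannot be $\Lambda$ active pairs of one scale $r$ of which no two are aligned. Each $D_e$ is affine and nonnegative on $K_\alpha$. So for an active pair,
$$\mathbb E\big[D_e\big(g'/(1-\epsilon)\big)\ \big|\ g'\in Q_\alpha\big]=D_e(y_\alpha)\le D_e(g)/\epsilon\le r/\Lambda ,$$
where $g'\sim\gamma$. Since $D_e\ge|D_\beta-D_{\beta'}|$, there is a constant $c_e$ with
$$\mathbb E\big[\,|\langle n_e,g'\rangle-c_e|\ \big|\ g'\in Q_\alpha\big]\le1/\Lambda.$$

Suppose there were $\Lambda$ such pairs. On at least half of $Q_\alpha$, the vector $(\langle n_e,g'\rangle)_e$ would lie in a fixed $\ell_1$ ball of radius $2$. This Gaussian vector has covariance at least $I/2$, by diagonal dominance, so its density is at most $1$. Hence $\gamma(Q_\alpha)\le2\cdot4^\Lambda/\Lambda!<e^{-\Lambda}$, a contradiction.

**Step 2: Selecting the directions smoothly.** Fix a scale $r$. Given $g$, assign each pair of that scale the weight $\exp(-\Lambda^4D_e(g)/r)$. Assign a symbol STOP the weight $e^{-\Lambda/2}$. Repeatedly sample, in proportion to weight, from STOP and the pairs not aligned with any pair already chosen. End when STOP is drawn. Let $\pi(\omega\mid g)$ be the probability of obtaining the sequence of pairs $\omega$.

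Suppose $g$ is good and a pair $e^*$ of scale $r$ is tied at $g$. There are at most $t^2$ draws.

- Inactive pairs have weight below $e^{-\Lambda}$. So the probability of ever choosing one is at most $t^4e^{-\Lambda/2}$.
- The pair $e^*$ has weight at least $1/3$. So the probability of stopping while it is still available is at most $3t^2e^{-\Lambda/2}$.

By Step 1, with probability at least $1/2$, the sequence has fewer than $\Lambda$ pairs and contains one aligned with $e^*$.

Let $T_r$ be the set of good points with a tied pair of scale $r$. Let $T(e)$ be the set of good points with a tied pair aligned with $e$. We have shown
$$\gamma(T_r)\le2\sum_{|\omega|<\Lambda}\ \sum_{e\in\omega}\ \int_{T(e)}\pi(\omega\mid g)\,d\gamma(g).\tag{8}$$

**Step 3: Ties are rare along a line.** Fix $\omega$ and $e$ as in (8), and consider a line $g_0+un_e$ with $g_0\perp n_e$. The function $\varphi(u)=F(g_0+un_e)$ is convex. By (7), its slopes lie in an interval of length $2kr$. Put $v=4\Lambda s$. The second difference $\varphi(u+v)+\varphi(u-v)-2\varphi(u)$ is nonnegative, and its integral over $u$ is at most $2krv^2$.

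At a point of $T(e)$, the function $\varphi$ has two affine minorants whose slopes differ by at least $r/(2\Lambda)$ and whose deficits sum to at most $sr$. The second difference there is at least $vr/(2\Lambda)-sr=sr$. Hence $T(e)$ meets the line in a set of length at most $32k\Lambda^2s$.

By (7), the logarithm of each weight is $4k\Lambda^4$-Lipschitz along this line. The probability $\pi(\omega\mid\cdot)$ is a product of at most $\Lambda$ factors, each a weight divided by a sum of weights. The terms of each sum are determined by $\omega$ alone. So $\ln\pi(\omega\mid\cdot)$ is $8k\Lambda^5$-Lipschitz along the line.

Let $h(u)=\pi(\omega\mid g_0+un_e)\,e^{-u^2/2}$. For $|u|\le\Lambda$, the value of $\ln h$ changes by at most $1$ within distance $1/(9k\Lambda^5)$ of $u$. Thus $h(u)\le13k\Lambda^5\int h$. Good points have $|u|\le\Lambda$, so integrating over all lines gives
$$\int_{T(e)}\pi(\omega\mid g)\,d\gamma\le416\,k^2\Lambda^7s\int\pi(\omega\mid g)\,d\gamma .$$
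Since $\sum_\omega\pi(\omega\mid g)=1$, inequality (8) yields $\gamma(T_r)\le832k^2\Lambda^8s$. The sum over all scales is at most $832k^2/\Lambda<0.1$.

**Step 4: Taking a centroid.** With probability at least $1/2$, no pair is tied. In that case $g$ lies in one of the convex sets
$$\{g:\ b_\alpha-b_\beta+\langle\alpha-\beta,g\rangle\ge s|\alpha-\beta|/2\ \text{ for all }\beta\in A\},\qquad\alpha\in A.$$
One of these sets has measure at least $1/(2t)$. It contains its centroid $m$, and $|m|\le\sqrt{2\ln2t}$ by (6).

The offsets were arbitrary. Apply this conclusion to the offsets $b_\beta/\lambda$, where $\lambda=2\tau/s$, and take $\theta=\lambda m$. ∎

## 5 Lifelong Polynomial Learning

We now consider a stream of targets, paying one unit for each feature evaluated on each example, as in [3].

**Problem Setup 2.** Each of $m$ tasks satisfies Problem Setup 1, with its own unknown distribution and with total degree at most $d$. The exponent vectors of all targets lie in the span of $K$ unknown metafeatures.

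Let $S(n)=\exp((kL\log(2ntB))^{O(1)})$ be the bound of Theorem 5 for $n$ variables and $\delta=1/2$.

**Theorem 10.** *With probability at least $1-\delta$, all $m$ targets can be learned exactly using*
$$O\big(\log(2m/\delta)\,\big(KN\,S(N)+mKd\,S(Kd)\big)\big)$$
*feature evaluations. On all but $K$ tasks, the cost is independent of $N$.*

*Proof.* We use the protocol of [3] that records the set $V$ of variables seen in earlier targets.

On a new task, run the algorithm of Theorem 5 on the features in $V$ alone, $\lceil\log_2(m/\delta)\rceil$ times, stopping each run at its time bound. Test each output on one fresh example. An incorrect polynomial passes with probability zero. If no output passes, do the same on all $N$ features, and add the target's variables to $V$.

Except with probability $\delta$, every target is learned, and all $N$ features are used only when the target has a variable outside $V$. Such a target increases the dimension of the span of the exponent vectors seen so far, which can happen at most $K$ times. This span has a basis of at most $K$ observed exponent vectors, and their supports cover $V$. Hence $|V|\le Kd$. ∎

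## 6 Discussion and Open Problems

We have shown that sparse polynomials of small individual degree can be learned from random examples in quasi-polynomial time, whatever their total degree. The exponents in our analysis are very large, and the algorithm is not practical. The main open question is whether polynomial time is possible, already for multilinear targets.

Our bound is still exponential in a power of $k$. The norm bound in Theorem 9 must grow polynomially with $k$. To see this, take $N=1$, $A=\{0,\dots,k\}$ and $b_j=-(j-k/2)^2/(2\sqrt k)$. Every cell meeting $|\theta|<(k-1)/(2\sqrt k)$ then has width $1/\sqrt k$. Large individual degrees would thus need an argument that handles narrow cells.

We have also assumed exact labels, and it would be useful to know how much multiplicative noise can be tolerated. Finally, the protocol of [3] for known distributions examines $O(K+td)$ features per example, whereas Theorem 10 examines $Kd$. We do not know whether the former can be achieved at high degree with a sample size independent of $N$.

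## A Sparse Sums

**Lemma 11.** *Let $w\ne0$ have at most $2t$ nonzero entries, and let $Q\ge1$. There are a subcube $C$ of order at most $\ell$ and $\beta\in C$ with*
$$|w_\beta|\ge(2tQ)^{-\ell}\|w\|_\infty,\qquad\sum_{\beta'\in C\setminus\{\beta\}}|w_{\beta'}|\le|w_\beta|/Q.$$

*Proof.* Start with the whole cube, and let $\beta$ index the entry of largest magnitude in the current subcube. If the second inequality fails, another entry $\beta'$ has magnitude at least $|w_\beta|/(2tQ)$. Choose a coordinate where $\beta$ and $\beta'$ differ. Fix it to whichever of their two values retains fewer nonzero entries. This at least halves the number of such entries, and reduces the largest magnitude by a factor of at most $2tQ$. There are at most $\ell$ steps. ∎

Let $P=e^{\Lambda^2}$. Taking $Q=2$ shows that, for every $w$ with at most $2t$ nonzero entries,
$$\|w\|_\infty\le P\max_{C\text{ of order}\le\ell}|w(C)|.\tag{9}$$

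We also need a univariate estimate. Let $q\ne0$ have degree at most $k$, and let $z=\ln|x|$ have density at most $L'$. Then for $\rho\le1/2$,
$$\Pr[\,|q(x)|<\rho^kM_q(x)\,]\le8kL'\rho.\tag{10}$$
Indeed, if $\lambda_j$ are the nonzero complex roots of $q$, then
$$\frac{|q(x)|}{M_q(x)}\ge\prod_j\frac{|x-\lambda_j|}{|x|+|\lambda_j|}\ge\prod_j\tanh\frac{|z-\ln|\lambda_j||}{2}.$$
Each factor is at least $\rho$ unless $z$ is within $4\rho$ of $\ln|\lambda_j|$.

*Proof (of Lemma 1).* Let $g_C$ be the sum of the terms of $g$ whose exponents lie in $C$, and let $\rho=e^{-2s}$. For each $C$ of order less than $\ell$ and each free coordinate $i$, apply (10) to $g_C$ as a polynomial in $x_i$, conditioning on the other coordinates. There are at most $e^{\Lambda^2/2}$ such choices. So except with probability $24kL\rho\,e^{\Lambda^2/2}\le e^{-s}$, we have
$$|g_C(x)|\ge\rho^k\,|g_{C\cap\{\beta_i=j\}}(x)|\quad\text{for all such }C,i\text{ and all }j.$$
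Chaining these inequalities gives $|g(x)|\ge\rho^{k\ell}|g_C(x)|$ for every $C$ of order at most $\ell$. Applying (9) to $w_\beta=g_\beta x^\beta$ gives $|g(x)|\ge\rho^{k\ell}M_g(x)/P\ge e^{-\Lambda s}M_g(x)$. ∎

*Proof (of Lemma 2).* Start with $\hat w=0$. We know the subcube sums of the residual $y=w-\hat w$ within $\epsilon$. Call these estimates $\tilde y(C)$, with $\tilde y(\emptyset)=0$.

For each $C$ of order at most $\ell$, set $v=\tilde y(C)$. Define $\beta\in C$ by choosing, for each free coordinate $i$, the value $j$ that maximizes $|\tilde y(C\cap\{\beta_i=j\})|$. Accept $C$ if $|v|\ge32P\epsilon$ and
$$\big|\tilde y(C\cap C')-v\,\mathbf 1[\beta\in C']\big|\le|v|/(8P)\quad\text{for all }C'\text{ of order at most }\ell.$$
If some $C$ is accepted, add $v$ to $\hat w_\beta$ and repeat. Otherwise, stop.

Suppose $C$ is accepted. The vector $y\mathbf 1_C-v\mathbf 1_{\{\beta\}}$ has at most $t+1$ nonzero entries. Its subcube sums of order at most $\ell$ have magnitude at most $|v|/(4P)$. By (9), $|y_\beta-v|\le|v|/4$. So $\beta$ is in the support of $y$, we have $|y_\beta|\ge\epsilon$, and the update divides $|y_\beta|$ by at least $3$. There are therefore at most $t(1+\ln(W/\epsilon))$ updates.

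Conversely, suppose $\|y\|_\infty>e^{\Lambda^3}\epsilon$. Lemma 11 with $Q=64P$ gives $C$ and $\beta^*$ with $|y_{\beta^*}|\ge64P\epsilon$. Every $\tilde y(C\cap C')$ is then within $|y_{\beta^*}|/(32P)$ of $y_{\beta^*}\mathbf 1[\beta^*\in C']$. Hence $\beta=\beta^*$ and $C$ is accepted. So the procedure stops only when the stated accuracy is reached. ∎

## B Local Distributions

Fix a coordinate. Let $p_j$ be the masses of its $J=2k\Lambda$ levels, and let $j^*$ be a heaviest level. Definition 1 implies
$$p_{j'}\ge p_j/L\quad\text{whenever }j'\text{ lies between }j\text{ and }j^*.\tag{11}$$

*Proof (of Lemma 3).* (a) Let $z'$ and $z''$ be independent draws of $z_i$ from the bin of $a_i$ and from one window containing $a_i$. The variance is at least $(1-\eta)(\eta/3)\,\mathbb E(z'-z'')^2$. So it suffices to find a window with $\mathbb E(z'-z'')^2\ge6\Lambda^{-4}$.

If some window contains both $a_i$ and level $j^*$, then in that window $z''$ has density at most $2LJ\le\Lambda^2/100$. Its variance alone gives the bound.

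Otherwise, take the window that extends two levels from $a_i$ toward $j^*$. By (11), its last level has conditional mass at least $1/(3L)$. That level is at distance at least $1/(2k)$ from $z'$, which again gives the bound.

(b) Within a window containing $a_i$, the variable $\ln|x_i/a_i|$ has density at most $2Le^\Lambda$. Consider a linear combination of the given functions with a unit coefficient vector. Its largest term has magnitude at least $e^{-3}/\sqrt{k+1}$. Apply (10) with $\rho=e^{-2\Lambda}$, after multiplying through by $(x_i/a_i)^{j_0}$. With conditional probability at least $1/2$, the combination has magnitude at least $e^{-2k\Lambda}$ times its largest term. Its second moment under $\nu_a$ is therefore at least $(\eta/6)\,e^{-4k\Lambda-6}/(k+1)\ge e^{-\Lambda^2}$. ∎

*Proof (of Lemma 4).* We have $\mathbb E_{\nu_a}\phi=(T_1\cdots T_N\phi)(a)$. Here $T_i$ is a mixture of four conditional expectations in coordinate $i$: one on bins, with weight $1-\eta$, and one for each window partition, with weight $\eta/3$.

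We first bound the spectral gap of $T_i$. For a function $\psi$ of one coordinate, let $\mathcal E$ be its expected variance within a window, averaged over the three partitions. Let $\psi_j$ be its mean on level $j$. The expected variance within a level is at most $\mathcal E$. Adjacent levels share a window, so
$$\min(p_j,p_{j+1})(\psi_j-\psi_{j+1})^2\le6\mathcal E.$$
By Cauchy–Schwarz along the path from $j$ to $j^*$, together with (11), we get $p_j(\psi_j-\psi_{j^*})^2\le6LJ^2\mathcal E$. Hence
$$\mathrm{Var}(\psi)\le(1+6LJ^3)\mathcal E\le\Lambda^5\mathcal E.$$
The operator $T_i$ is positive semidefinite, so its norm on mean-zero functions is at most $1-\eta\Lambda^{-5}$.

Let $E_i$ denote integration over coordinate $i$, and expand
$$T_1\cdots T_N\phi=\sum_{I\subseteq[N]}\ \prod_{i\in I}(T_i-E_i)\prod_{i\notin I}E_i\ \phi .$$
The summands lie in mutually orthogonal Efron–Stein subspaces. The summand for $I$ has norm at most $(1-\eta\Lambda^{-5})^{|I|}$ times that of the corresponding component of $\phi$. Let $R=\lceil4\Gamma^6\Lambda^5/\eta\rceil$. Dropping the sets with $|I|>R$ changes the sum by at most $\zeta^4\|\phi\|_2\le\zeta^3$ in $L^2(\mu)$.

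What remains is a combination of at most $(5N+1)^R\le e^{\Lambda R}$ conditional expectations of $\phi$, with known coefficients of magnitude at most $1$. Each is taken over a known partition with at most $U=e^{11\Lambda R}$ cells. Estimate each by the empirical cell averages of $M=\lceil e^{20\Lambda R}\rceil$ examples, using $0$ on empty cells.

A cell of mass $p$ receives $X$ examples, where $\mathbb E[X^{-1};X>0]\le2/(Mp)$ and $\Pr[X=0]\le(Mp)^{-1/2}$. Summing over cells and applying Cauchy–Schwarz, each conditional expectation is estimated with expected $L^1(\mu)$ error at most $2\|\phi\|_2\sqrt{U/M}$.

The total expected error at a random $a$ is thus at most $2\zeta^3\le\zeta^2$, and Markov's inequality gives the claim. The cost is $e^{O(\Lambda R)}\le\exp(\Gamma^{20})$. ∎
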